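\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate,parskip}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]

\title{Extremality of Polygonal Copulas Is Undecidable\\ in Dimension Three and Higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we study whether extreme copulas can be recognized by a finite test. We consider polygonal copulas, that is, finite mixtures of uniform distributions on line segments, with rational weights and endpoints. We show that for every $n\geq3$ no algorithm decides whether a polygonal $n$-copula is extreme. The problem is $\Pi^0_2$-complete, so neither answer can always be certified. This remains true for a fixed number of segments which lie on two graphs and have only two directions. We also give necessary and sufficient conditions, checkable in finitely many steps, in two neighbouring cases: when all directions have entries $\pm1$, and when $n=2$ and all slopes are, up to sign, powers of one integer. As an application, uniqueness of the optimal copula for a piecewise affine objective is undecidable for $n\geq3$.
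\end{abstract}

\section{Introduction}

If the marginals of a random vector are known and its dependence is not, then the largest and smallest expectations of a bounded continuous function are attained at extreme copulas. One would therefore like to recognize these copulas. For $n=2$ this is Birkhoff's Problem 111 [2]. Douglas [3] and Lindenstrauss [4] showed that extremality is equivalent to the density in $L^1$ of sums of functions of one co-ordinate. Later work has looked for conditions that can be read off the support; see [5], [6], [7] for $n=2$, [8] for counterexamples, and [9] for measures on several graphs. Recent analytic criteria are given in [10], and [11] records that a full characterization is still missing. Ghosh and Bhandari [1] treated every $n$. They proved that singularity is necessary for extremality, and that lying on a graph, or on suitable pieces of graphs, is sufficient. They then exhibited an extreme $3$-copula made of four line segments which their sufficient condition misses, and proposed the problem of closing the gap.

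We take up this problem for copulas like their example, made of finitely many segments with rational data. Such a copula is a finite object and its extremality depends only on its support, so a finite test might be expected. Our main result, Theorem 6.2, shows that there is none when $n\geq3$, and that the problem is exactly as hard as deciding whether a computer program lists infinitely many numbers. In particular, every sufficient condition that can be verified by a finite computation misses some extreme copula, and the same holds for non-extremality. For $n=3$ the copulas in the proof lie on two graphs, and their segments are parallel to $(1,1,1)$ or $(1,1,2)$. Each of these features is needed. One graph always gives an extreme copula [1]. Directions with entries $\pm1$ lead to a rank condition (Theorem 4.2). For $n=2$, slopes that are signed powers of one integer lead to a finite combinatorial criterion (Theorem 4.3). The case $n=2$ with arbitrary rational slopes is left open.

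Several ideas come from elsewhere. De Loera and Onn [12] encoded arbitrary linear programs in finite three-way tables, and Section 5 does something similar for functional equations. The link between refinement equations and matrix products is classical; see [13]. Blondel and Tsitsiklis [14] proved that boundedness of matrix products is undecidable. We need a form of this at the second level of the arithmetical hierarchy, and prove it in Lemma 6.1 with a repetition device familiar from probabilistic automata [15]. The moves in Theorem 4.3 are adapted from Stallings' foldings [16].

\section{Preliminaries}

\begin{defn}
An $n$-copula is identified with the probability it induces on $[0,1]^n$, which has uniform marginals. It is \emph{extreme} if it is not the midpoint of two different copulas. It is \emph{polygonal} if it has the form
\[
P=\sum_{j=1}^N w_j\,\mathbb U(L_j),
\]
where the $w_j$ are positive rationals, the $L_j$ are non-degenerate segments with rational endpoints, any two of which share at most one point, and $\mathbb U(L_j)$ is the uniform distribution on $L_j$.
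\end{defn}

Since the marginals have no atoms, no co-ordinate is constant on any $L_j$. An algorithm receives $P$ as the list of its weights and endpoints. Whether such a list describes a copula can be checked directly.

A set is $\Pi^0_2$ if it has the form $\{x\mid\forall a\,\exists b\ R(x,a,b)\}$ with $R$ decidable. It is \emph{$\Pi^0_2$-complete} if, in addition, every $\Pi^0_2$ set is its preimage under some computable map. Let $W_e$ be the $e$th recursively enumerable subset of $\mathbb N=\{0,1,\ldots\}$. We use two standard results.
\begin{enumerate}[(A)]
\item The set $\{e\mid W_e\text{ is infinite}\}$ is $\Pi^0_2$-complete. Neither this set nor its complement is recursively enumerable; see [17].
\item There are $r\geq1$ and a polynomial $\Phi$ with integer coefficients such that $k\in W_e$ iff $\Phi(e,k,y)=0$ for some $y\in\mathbb N^r$. This is the Davis--Putnam--Robinson--Matiyasevich theorem applied to $\{(e,k)\mid k\in W_e\}$; see [18].
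\end{enumerate}

\section{Notations}

We write $\pi_i$ for the $i$th co-ordinate projection. Functions are measurable, and identities between them hold almost everywhere. For a function $g$ on an interval $I$ and $\varphi(t)=\alpha t+\beta$ with $\alpha\neq0$, we denote by $\varphi_*g$ the density of the image of $g(t)\,dt$:
\[
(\varphi_*g)(u)=|\alpha|^{-1}g(\varphi^{-1}(u))\quad\text{for }u\in\varphi(I),
\]
and $\varphi_*g=0$ elsewhere.

For a polygonal copula $P$, let $\sigma_j$ be an affine parametrization of $L_j$ with rational data. Define $\mathcal V(P)$ as the space of tuples $(g_1,\ldots,g_N)$ of \emph{bounded} functions on the parameter intervals such that
\[
\sum_{j=1}^N(\pi_i\circ\sigma_j)_*g_j=0\qquad(i=1,\ldots,n).
\]
Reparametrizing the segments, cutting them into pieces or rescaling the cube changes $\mathcal V(P)$ only by an isomorphism.

\section{Necessary and Sufficient Conditions}

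We begin with the form that the criterion of [3], [4] takes for polygonal copulas. A step function is called rational if its values and break points are rational.

\begin{lem}
For a polygonal copula $P$ the following are equivalent.
\begin{enumerate}[(a)]
\item $P$ is extreme.
\item $P$ is the only copula supported on $\bigcup_jL_j$.
\item $\mathcal V(P)=\{0\}$.
\item For all rational step functions $h_1,\ldots,h_N$ and every integer $m\geq1$ there are rational step functions $u_1,\ldots,u_n$ with
\[
\sum_{j}\Big\|h_j-\sum_i u_i\circ\pi_i\circ\sigma_j\Big\|_{L^1}<\frac1m .
\]
\end{enumerate}
In particular, the set of extreme polygonal $n$-copulas is $\Pi^0_2$.
\end{lem}

\begin{proof}
On $L_j$ the measure $P$ has a constant density $c_j>0$ with respect to the parameter. If $0\neq(g_j)\in\mathcal V(P)$ and $\varepsilon>0$ is small, then the densities $c_j\pm\varepsilon g_j$ define two different copulas with midpoint $P$. So (a) implies (c).

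Let $P'$ be a copula supported on $\bigcup_jL_j$. It has no atoms, so it is the sum of its restrictions to the $L_j$. The first marginal of each restriction is dominated by Lebesgue measure. Hence the restriction has a bounded density $f_j$ with respect to the parameter, and $(f_j-c_j)\in\mathcal V(P)$. So (c) implies (b). Clearly (b) implies (a).

The closure in $\bigoplus_jL^1$ of the tuples $(\sum_iu_i\circ\pi_i\circ\sigma_j)_j$ is a linear subspace whose annihilator is $\mathcal V(P)$. By the Hahn--Banach theorem, (c) and (d) are equivalent. The inequality in (d) is a decidable relation between finite rational data, which gives the last assertion.
\end{proof}

Suppose first that every segment is parallel to a vector with entries $\pm1$. Choose a grid of size $\frac1m$ containing all endpoints, and cut the segments into interior diagonals of grid cubes. Form two matrices $M$ and $M'$, with a column for each diagonal $L_j$ and a row for each grid interval $I$ on each axis $i$. If $\pi_i(L_j)=I$, then the entry of $M$ is $1$, and the entry of $M'$ is $1$ or $-1$ according as $\pi_i\circ\sigma_j$ increases or decreases. All other entries are $0$.

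\begin{thm}
A polygonal copula whose directions all have entries $\pm1$ is extreme iff $\ker M=\ker M'=\{0\}$.
\end{thm}

\begin{proof}
Identify every parameter interval and every grid interval with $[-1,1]$, preserving orientation. The equations defining $\mathcal V(P)$ become $\sum_jM_{\rho j}\,g_j(M'_{\rho j}u)=0$, one for each row $\rho$. Taking even and odd parts in $u$ gives
\[
Mg^{\rm even}(u)=0,\qquad M'g^{\rm odd}(u)=0 .
\]
If both kernels are trivial then $g=0$. Conversely, $v\in\ker M$ gives the solution $g(u)=v$, and $v\in\ker M'$ gives the solution $g(u)=uv$. Now apply Lemma 4.1.
\end{proof}

\begin{exmp}
For the four segments of [1, Section 5], taken with equal weights and increasing parametrizations, $M=M'$. The equations are $v_j+v_k=0$ for all six pairs $j\neq k$. They force $v=0$, so that copula is extreme.
\end{exmp}

Other slopes link different scales, and no single grid is enough. For $n=2$ we can still give a finite criterion. Fix an integer $b\geq2$.

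\begin{defn}
A \emph{diagram} is a finite directed graph, with loops and multiple edges allowed, in which each edge $a$ carries an affine map $\chi_a$ defined on $[0,1]$. The image of $\chi_a$ is either $[0,1]$, in which case $a$ is \emph{level}, or $[\frac db,\frac{d+1}b]$ with $d\in\{0,\ldots,b-1\}$, in which case $a$ has \emph{digit} $d$. A \emph{circulation} is a family of bounded functions $g_a$ on $[0,1]$ such that, at every vertex $q$,
\[
\sum_{a\text{ leaving }q}g_a=\sum_{a\text{ entering }q}(\chi_a)_*g_a .
\]
A vertex has a \emph{hole} at $d$ if no edge with digit $d$ enters it. A vertex \emph{leaks} if it has a hole, or can be reached by a directed path from a vertex that has one.
\end{defn}

Let $P$ be a polygonal $2$-copula with slopes in $\{\pm b^k\mid k\in\mathbb Z\}$. Rescale the square so that all endpoints are integer points. Take one vertex for each integer unit interval on each of the two axes, and identify that interval with $[0,1]$.

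Cut a segment of slope $\pm b^k$, $k\geq0$, wherever $x_2$ is an integer. Each piece is the graph of an affine map $\chi$ from a unit interval $p$ of the second axis onto an interval $[jb^{-k},(j+1)b^{-k}]$ inside a unit interval $q$ of the first axis. If $k=0$, draw a level edge from $p$ to $q$ carrying $\chi$. If $k>0$, write $\chi$ as a composition of $k$ maps with digits, and draw the corresponding path from $p$ to $q$ through $k-1$ new vertices. For slopes $\pm b^k$ with $k<0$, do the same with the axes exchanged. The result is the \emph{diagram of $P$}.

We simplify diagrams by two moves.
\begin{itemize}
\item \emph{Contraction.} Delete a level edge from $p$ to $q\neq p$, carrying $\chi$, and merge $p$ into $q$. The map $\psi$ of an edge entering $p$ becomes $\chi\circ\psi$, and the map $\psi$ of an edge leaving $p$ becomes $\psi\circ\chi^{-1}$. A loop at $p$ undergoes both changes.
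\item \emph{Folding.} Suppose that different edges $a:p\to q$ and $a':p'\to q$ have the same digit. Replace $a'$ by a level edge from $p'$ to $p$ carrying $\chi_a^{-1}\circ\chi_{a'}$.
\end{itemize}
Each move lowers by one the number of edges plus the number of edges with a digit. So every sequence of moves is finite.

\begin{thm}
Let $P$ be a polygonal $2$-copula with slopes in $\{\pm b^k\mid k\in\mathbb Z\}$. Apply moves to its diagram, in any order, until there is a level loop or no move is possible. Then $P$ is extreme iff the final diagram has no level loop and all its vertices leak.
\end{thm}

\begin{proof}
First, $\mathcal V(P)$ is isomorphic to the space of circulations of the diagram of $P$. Indeed, the equations at the new vertices determine the functions along each path from the function on its first edge, and preserve boundedness. After a change of sign on the paths that start on the first axis, the remaining equations are those of $\mathcal V(P)$.

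Next, the moves preserve this space up to isomorphism. In a contraction, the equation at $p$ expresses the function on the deleted edge in terms of the others. Substitute it into the equation at $q$, and replace $g$ by $\chi_*g$ on the other edges leaving $p$. This gives the equations of the new diagram. In a folding, keep $g_{a'}$ on the new level edge and replace $g_a$ by $g_a+(\chi_a^{-1}\circ\chi_{a'})_*g_{a'}$. This substitution is invertible. It leaves the total arriving at $q$ through $a$ and $a'$ unchanged, and adds the same term to both sides of the equation at $p$.

By Lemma 4.1 it remains to decide whether the final diagram has a non-zero circulation. A level loop gives one: put $g=1$ on the loop and $g=0$ elsewhere. Otherwise there are no level edges, and edges entering the same vertex have different digits.

Let $Z$ be the disjoint union of copies of $[0,1]$, one for each of the $K$ vertices. Let $H\subseteq Z$ be the union of the intervals $\{q\}\times[\frac db,\frac{d+1}b]$ for which $q$ has a hole at $d$. Apart from finitely many points, define $T:Z\setminus H\to Z$ by
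\[
T(q,\chi_a(t))=(p,t)\qquad\text{for each edge }a:p\to q .
\]
Given functions $g_a$, let $\mu$ be the signed measure whose density on the copy $q$ is the sum of $(\chi_a)_*g_a$ over the edges entering $q$. These summands live on disjoint intervals. So circulations correspond bijectively to signed measures $\mu$ with bounded density which vanish on $H$ and are $T$-invariant.

Suppose that all vertices leak. In each copy of $[0,1]$, a proportion at least $b^{-K}$ of the points enters $H$ in fewer than $K$ steps. The points on which $T^K$ is defined form intervals that $T^K$ maps affinely onto whole copies. Repeating the estimate shows that almost every point eventually enters $H$. If $\mu$ is as above, then the image of $|\mu|$ under $T$ dominates $|\mu|$ and has the same mass, so $|\mu|$ is invariant. Hence $|\mu|(T^{-j}H)=|\mu|(H)=0$ for all $j$, and $\mu=0$.

Suppose instead that the set $S$ of vertices which do not leak is non-empty. Each $q\in S$ is entered by exactly $b$ edges, all coming from $S$. Following one of them backwards, chosen uniformly, defines a Markov chain on $S$. Let $(m_q)$ be a stationary distribution. The measure with constant density $m_q$ on each copy $q\in S$, and density $0$ elsewhere, vanishes on $H$ and is $T$-invariant. It gives a non-zero circulation.
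\end{proof}

\section{A construction of copulas from linear equations}

With a third co-ordinate, two axes can be used to make copies of unknown functions, while the third imposes equations on the copies.

\begin{defn}
A \emph{system} has finitely many unknown bounded functions $z_i$ on intervals $[0,\ell_i]$, and finitely many equations. An equation $E$ has the form
\[
\sum_{(\epsilon,i,\varphi)}\epsilon\,\varphi_*z_i=0\quad\text{on }[0,\ell_E].
\]
Here the sum is over a finite list of \emph{terms}, repetitions being allowed. In each term $\epsilon=\pm1$, and $\varphi$ is an increasing affine map from $[0,\ell_i]$ into $[0,\ell_E]$. All data are rational, all lengths are positive, and every unknown occurs in some term. The system is \emph{balanced} if every $\varphi$ has slope $1$ or $2$ and, for each equation,
\begin{equation}
\sum_{(\epsilon,i,\varphi)}\varphi_*1=2\quad\text{on }[0,\ell_E].
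\end{equation}
\end{defn}

\begin{thm}
From a balanced system with $\tau$ terms in all, one can compute a polygonal $3$-copula $P$ such that $\mathcal V(P)$ is isomorphic to the space of solutions. It has $2\tau$ segments, each parallel to $(1,1,1)$ or $(1,1,2)$. Up to finitely many points, its support is the union of two graphs over the first axis.
\end{thm}

\begin{proof}
Let $z_i$ occur in $m_i$ terms, and index these by $j\in\mathbb Z/m_i\mathbb Z$. Put $\Lambda=\sum_im_i\ell_i$. Tile $[0,\Lambda]$ by intervals $[p_{i,j},p_{i,j}+\ell_i]$, one for each term. We use this tiling on the first two axes.

Integrating (1) and summing over the equations gives $\Lambda=2\sum_E\ell_E$. So we can tile $[0,\Lambda]$ on the third axis by two intervals $[q_E^+,q_E^++\ell_E]$ and $[q_E^-,q_E^-+\ell_E]$ for each equation $E$.

Suppose that the $j$th occurrence of $z_i$ is the term $(\epsilon,i,\varphi)$ of $E$. For $t\in[0,\ell_i]$ define
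\[
\begin{split}
\sigma^+_{i,j}(t)&=\big(p_{i,j}+t,\ \ p_{i,j}+t,\ \ q_E^{\epsilon}+\varphi(t)\big),\\
\sigma^-_{i,j}(t)&=\big(p_{i,j}+t,\ \ p_{i,j+1}+t,\ \ q_E^{-\epsilon}+\varphi(t)\big),
\end{split}
\]
and put the measure $\frac12dt$ on each of these segments. Any two of them lie over different tiles of the first or the third axis, so they share at most one point. The segments $\sigma^+$ form one graph and the segments $\sigma^-$ form another, apart from endpoints.

Each tile of the first two axes is covered by exactly two segments. Each of the two tiles of $E$ receives one segment for every term of $E$, so by (1) its density is $1$. Thus all three marginals are Lebesgue measure on $[0,\Lambda]$. Dividing the co-ordinates and the mass by $\Lambda$ gives a polygonal copula $P$.

Let $g^\pm_{i,j}$ be bounded functions on the segments. The equations of $\mathcal V(P)$ on the first two axes are
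\[
g^+_{i,j}+g^-_{i,j}=0,\qquad g^+_{i,j}+g^-_{i,j-1}=0 .
\]
They say exactly that $g^+_{i,j}=z_i$ and $g^-_{i,j}=-z_i$ for functions $z_i$ that do not depend on $j$. The equation on the tile starting at $q_E^+$ is then $\sum\epsilon\,\varphi_*z_i=0$, which is $E$. The equation on the tile starting at $q_E^-$ is its negative.
\end{proof}

Balanced systems can express the following relations.

\begin{lem}
Each relation below can be written by balanced equations, possibly with auxiliary unknowns that are bounded and uniquely determined by the original ones. The number of terms does not depend on the lengths of the intervals.
\begin{enumerate}[(a)]
\item A given homogeneous linear relation, with rational coefficients, between unknowns on the same interval.
\item The unknown $z$ is the concatenation of $z_1,\ldots,z_k$, where $\ell=\ell_1+\cdots+\ell_k$ is the length of its interval.
\item $z'(2t)=z(t)$, where $z$ is defined on $[0,\ell]$ and $z'$ on $[0,2\ell]$.
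\end{enumerate}
\end{lem}

\begin{proof}
(a) Four terms with $\varphi(t)=2t$ form a balanced equation on $[0,2\ell]$. It expresses $\pm z_1\pm z_2\pm z_3\pm z_4=0$, and the unknowns need not be distinct. The equation $o+o+o+o=0$ provides an unknown $o$ equal to zero. Using $o$, we can express $z_1=z_2\pm z_3$ and $z_1=0$. For a general relation, clear denominators, write it as a sum with coefficients $\pm1$, and introduce the partial sums as unknowns.

(b) Use $z$ with sign $+$ and the identity map. Use $z_1,\ldots,z_k$ with sign $-$ and the translations that place their intervals side by side. Almost every point is covered twice.

(c) Use $z$ twice with sign $+$ and $\varphi(t)=2t$, and $z'$ once with sign $-$ and the identity map. The sum in (1) is $\frac12+\frac12+1$, and the equation reads $z(u/2)-z'(u)=0$.
\end{proof}

If other slopes are allowed, even very small systems contain classical questions.

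\begin{exmp}
Fix a rational $\gamma\in(\frac12,1)$, and put $\varphi_0(t)=\gamma t$ and $\varphi_1(t)=\gamma t+1-\gamma$. The Bernoulli convolution $\nu_\gamma$ is the probability on $[0,1]$ that equals the average of its images under $\varphi_0$ and $\varphi_1$. Consider the single equation
\[
z+z-(\varphi_0)_*z-(\varphi_1)_*z=0\quad\text{on }[0,1].
\]
Iterating it shows that every solution satisfies $z(t)\,dt=(\int z)\,\nu_\gamma$. So a non-zero solution exists iff $\nu_\gamma$ has a bounded density.

The equation is not balanced, but the formulas in Theorem 5.1 still define eight segments, with two unit tiles on the third axis. The third marginal has a positive step density, which changes inside each tile at the points corresponding to $1-\gamma$ and $\gamma$. Composing the third co-ordinate with its distribution function makes this marginal uniform. It cuts the eight segments into twenty and does not affect extremality. After rescaling we have a polygonal $3$-copula with twenty segments which is extreme iff $\nu_\gamma$ has no bounded density.
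\end{exmp}

\section{Undecidability}

We first turn the finiteness of $W_e$ into the boundedness of a set of matrix products. Words are written $d_1d_2\cdots d_k$, and $1^e2$ denotes $e$ letters $1$ followed by the letter $2$.

\begin{lem}
There are an integer $B=2^p\geq8$, a rational vector $v$ and rational square matrices $A_1,\ldots,A_{B-1}$ with the following property. For $e\in\mathbb N$ and words $w$ in the letters $1,\ldots,B-1$, define $X_e(\emptyset)=v$ and
\[
X_e(dw)=\begin{cases}0&\text{if $d=B-1$ and $w$ does not begin with $1^e2$,}\\ A_dX_e(w)&\text{otherwise.}\end{cases}
\]
Then the set of all vectors $X_e(w)$ is bounded iff $W_e$ is finite.
\end{lem}

\begin{proof}
Take $\Phi$ and $r$ from (B), and choose $B=2^p\geq r+4$. For $\xi=(\xi_1,\ldots,\xi_{r+2})$ put
\[
Q(\xi)=1+\xi_2\,\Phi(\xi)^2 .
\]
Let $\delta\geq1$ bound the degree of $Q$, let $c\geq1$ be the sum of the absolute values of its coefficients, and put $\theta=(2^\delta c)^{-1}$. Let $\mathbf m(\xi)$ be the vector of all monomials of degree at most $\delta$, including $1$.

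Suppose that $h\in\mathbb N$ and $\xi\in\{0,\ldots,h\}^{r+2}$. Then each monomial is at most $(h+1)^\delta\leq2^{h\delta}$, and so
\begin{equation}
\text{the entries of $\theta^h\mathbf m(\xi)$ lie in $[0,1]$,}\qquad 0<\theta^hQ(\xi)\leq1 .
\end{equation}
For $h=0$ the last inequality holds because $Q(0)=1$. Define
\[
Y(a,h,\xi)=\big(1,\ a,\ \theta^h\mathbf m(\xi),\ a\theta^h\mathbf m(\xi)\big),\qquad v=Y(0,0,0).
\]

Let $\rho_1$ add $1$ to $\xi_1$. For $2\leq d\leq r+2$, let $\rho_d$ add $1$ to $\xi_d$ and reset $\xi_1$ to $0$. These maps are affine, so $\mathbf m(\rho_d\xi)=R_d\mathbf m(\xi)$ for integer matrices $R_d$. The block diagonal matrices $A_d=\operatorname{diag}(1,1,\theta R_d,\theta R_d)$ satisfy
\[
A_dY(a,h,\xi)=Y(a,h+1,\rho_d\xi)\qquad(1\leq d\leq r+2).
\]
The number $a'=a-a\theta^hQ(\xi)+\theta^h\xi_2$ is a fixed rational linear form in the entries of $Y(a,h,\xi)$. The vector $Y(a',0,0)$ is linear in $(1,a')$. Hence there is a rational matrix $A_{B-1}$ with $A_{B-1}Y(a,h,\xi)=Y(a',0,0)$. Observe that
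\begin{equation}
a'=(1-\eta)\,a+\eta\,\frac{\xi_2}{Q(\xi)},\qquad\text{where }\eta=\theta^hQ(\xi).
\end{equation}
Put $A_d=0$ for all remaining letters.

By induction, each $X_e(w)$ is either $0$ or a vector $Y(a,h,\xi)$ with $\xi\in\{0,\ldots,h\}^{r+2}$. In the second case, if $w$ begins with $1^e2$ then $\xi_1=e$. So $A_{B-1}$ acts on a non-zero vector only when $\xi_1=e$, and then $\eta\in(0,1]$ by (2).

Suppose that $W_e$ is finite, and let $k_0=\max(W_e\cup\{1\})$. Consider a step (3). If $\Phi(\xi)=0$, then $\xi_2\in W_e$ and $\xi_2/Q(\xi)=\xi_2\leq k_0$. If $\Phi(\xi)\neq0$, then $Q(\xi)\geq1+\xi_2$ and $\xi_2/Q(\xi)<1$. Hence $a$ always stays in $[0,k_0]$. By (2), so do all entries of all the vectors $X_e(w)$.

Suppose that $W_e$ is infinite. Take any $k\in W_e$ with $k\geq1$, and $y\in\mathbb N^r$ with $\Phi(e,k,y)=0$. Consider the word
\[
u=(B-1)\,1^e\,2^k\,3^{y_1}\cdots(r+2)^{y_r},
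\]
where exponents denote repetition. Read from right to left, it takes $Y(a,0,0)$ to $Y((1-\eta)a+\eta k,0,0)$, with $\eta=\theta^{e+k+y_1+\cdots+y_r}>0$. So the second entry of $X_e(u^j)$ tends to $k$ as $j\to\infty$. Since $k$ can be arbitrarily large, the set is unbounded.
\end{proof}

\begin{thm}
There is an integer $N$ with the following property. For every $n\geq3$ one can compute from $e\in\mathbb N$ a polygonal $n$-copula $P_e$ such that
\[
P_e\text{ is extreme}\iff W_e\text{ is infinite}.
\]
The copula $P_e$ has $N$ segments, each parallel to $(1,1,1,1,\ldots,1)$ or $(1,1,2,1,\ldots,1)$, and it is concentrated on two graphs over the first axis. Consequently, for every $n\geq3$, extremality of polygonal $n$-copulas is $\Pi^0_2$-complete, and in particular undecidable.
\end{thm}

\begin{proof}
Let $J_e$ be the set of $t\in[0,1]$ whose expansion in base $B$ begins with $1^e2$. It is an interval with rational endpoints, both lying in $(0,1)$. Consider the following equations for a bounded vector valued function $F$ and a bounded real function $s$ on $[0,1]$:
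\begin{equation}
\begin{aligned}
F\Big(\frac tB\Big)&=s(t)\,v,\\
F\Big(\frac{d+t}B\Big)&=A_dF(t)\qquad(1\leq d\leq B-2),\\
F\Big(\frac{B-1+t}B\Big)&=1_{J_e}(t)\,A_{B-1}F(t).
\end{aligned}
\end{equation}

We first write (4) as a balanced system, using Lemma 5.2 on each co-ordinate of $F$. By (b), that co-ordinate is a concatenation of $B$ unknowns on $[0,\frac1B]$. Applying (c) $p$ times to each of them produces the left sides of (4) as unknowns on $[0,1]$. To obtain $1_{J_e}F$, use (b) to cut each co-ordinate of $F$ into three pieces at the endpoints of $J_e$. Then use (b) again to concatenate the middle piece with two unknowns that are set equal to zero. The equations (4) are now linear relations as in (a), with coefficients independent of $e$.

All auxiliary unknowns are bounded and determined by $F$ and $s$. Only some lengths and translations depend on $e$, so the number $\tau$ of terms does not. For $n=3$, let $P_e$ be the copula given by Theorem 5.1, and put $N=2\tau$. By Lemma 4.1, $P_e$ is extreme iff (4) has no bounded solution other than zero.

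Now we solve (4). Almost every $x\in[0,1]$ has the digit $0$ in its expansion. Write the expansion as a word $w$ without zeros, followed by $0$, followed by the expansion of a number $t$. Since the word $1^e2$ has no zeros, $x\in J_e$ iff $w$ begins with $1^e2$. Induction on the length of $w$ shows that (4) is equivalent to
\begin{equation}
F(x)=s(t)\,X_e(w)\qquad\text{for almost every }x .
\end{equation}
If the vectors $X_e(w)$ are bounded, then $s=1$ gives a non-zero bounded solution. Conversely, in a non-zero solution $s$ is not zero, so $|s|\geq\varepsilon>0$ on a set of positive measure. For each $w$, (5) then gives $\|F\|_\infty\geq\varepsilon|X_e(w)|$. So the vectors $X_e(w)$ are bounded. By Lemma 6.1, $P_e$ is extreme iff $W_e$ is infinite.

For $n>3$, take the image of $P_e$ under $(x_1,x_2,x_3)\mapsto(x_1,x_2,x_3,x_1,\ldots,x_1)$. The added axes repeat the equations of the first axis, so $\mathcal V(P_e)$ does not change. Finally, the problem is $\Pi^0_2$ by Lemma 4.1, and it is complete by (A).
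\end{proof}

Call a condition on polygonal copulas \emph{certifiable} if there is an algorithm that halts exactly on the copulas satisfying it. This covers every condition that asserts the existence of a finite, mechanically checkable witness, however large the witness may be.

\begin{cor}
Let $n\geq3$. Every certifiable condition that implies extremality fails for some extreme $P_e$. Every certifiable condition that implies non-extremality fails for some non-extreme $P_e$.
\end{cor}

\begin{proof}
Otherwise $\{e\mid W_e\text{ is infinite}\}$ or its complement would be recursively enumerable, contrary to (A).
\end{proof}

Having a proof in a given recursively axiomatized theory is a certifiable condition. So if the theory proves no false statement of this kind, there are an extreme $P_e$ and a non-extreme $P_e$ whose status it cannot establish. Thus, for $n\geq3$, the gap left in [1] cannot be closed by a certifiable condition, even among copulas made of boundedly many segments. Infinitary criteria such as Lemma 4.1(d) are not excluded. Theorem 6.2 shows that the two alternating quantifiers in that criterion are both needed.

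\begin{exmp}
Choose $e$ so that $W_e$ is the set of twin primes. Then $P_e$ is a polygonal $3$-copula which is extreme iff there are infinitely many twin primes.
\end{exmp}

\section{Application}

For a continuous function $g$ on $[0,1]^n$, consider the optimization problem
\[
m(g)=\max\Big\{\int g\,dP\ \Big|\ P\text{ is an $n$-copula}\Big\}.
\]
The value $m(g)$ can be approximated by means of permutation copulas; see [1, Section 7]. One would also like to know whether the optimal dependence structure is unique. This cannot be decided, even when the value and one maximizer are given.

\begin{thm}
Let $n\geq3$. There is no algorithm which, given a continuous piecewise affine function $g$ with rational data and a polygonal copula attaining $m(g)=0$, decides whether that copula is the only maximizer. Neither uniqueness nor non-uniqueness is certifiable.
\end{thm}

\begin{proof}
Let $\Gamma_e$ be the support of $P_e$, and let $-g_e(x)$ be the distance from $x$ to $\Gamma_e$ in the maximum norm. The distance to one segment is the value of a linear program with parameter $x$. It is therefore a maximum of finitely many rational affine functions, which can be computed. Taking the minimum over the $N$ segments shows that $g_e$ is piecewise affine, with rational data computable from $e$.

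We have $g_e\leq0$, with equality exactly on $\Gamma_e$. Hence $m(g_e)=0$, and the maximizers are the copulas supported on $\Gamma_e$. By Lemma 4.1 and Theorem 6.2, $P_e$ is the only maximizer iff $W_e$ is infinite. The assertions follow from (A).
\end{proof}

\section{References}

\begin{description}
\item[{[1]}] \textsc{P. P. Ghosh, S. K. Bhandari}: Characterization of extreme copulas. arXiv:1709.02472, 2017.
\item[{[2]}] \textsc{G. Birkhoff}: Lattice Theory, revised edn. American Mathematical Society, 1948.
\item[{[3]}] \textsc{R. G. Douglas}: On extremal measures and subspace density. Michigan Math. J. 11, 243--246, 1964.
\item[{[4]}] \textsc{J. Lindenstrauss}: A remark on extreme doubly stochastic measures. Amer. Math. Monthly 72, 379--382, 1965.
\item[{[5]}] \textsc{V. Bene\v s, J. \v St\v ep\'an}: The support of extremal probability measures with given marginals. In Mathematical Statistics and Probability Theory, vol. A, Reidel, 33--41, 1987.
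\item[{[6]}] \textsc{K. Hestir, S. C. Williams}: Supports of doubly stochastic measures. Bernoulli 1, 217--243, 1995.
\item[{[7]}] \textsc{N. Ahmad, H. K. Kim, R. J. McCann}: Extremal doubly stochastic measures and optimal transportation. arXiv:1004.4147, 2010.
\item[{[8]}] \textsc{V. Losert}: Counter-examples to some conjectures about doubly stochastic measures. Pacific J. Math. 99, 387--397, 1982.
\item[{[9]}] \textsc{A. Moameni, B. Pass}: Solutions to multi-marginal optimal transport problems concentrated on several graphs. arXiv:1507.05923, 2015.
\item[{[10]}] \textsc{G. Bauch, M. Nendel, A. Sgarabottolo}: Extreme points of sets of probability measures and $\varphi$-divergences. arXiv:2608.13358, 2026.
\item[{[11]}] \textsc{N. P. Dietrich, J. Fern\'andez S\'anchez, W. Trutschnig}: On $d$-stochastic measures with fractal support and uniform $(d-1)$-marginals, and related results. arXiv:2604.08505, 2026.
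\item[{[12]}] \textsc{J. A. De Loera, S. Onn}: All linear and integer programs are slim 3-way transportation programs. SIAM J. Optim. 17, 806--821, 2006.
\item[{[13]}] \textsc{I. Daubechies, J. C. Lagarias}: Two-scale difference equations II. Local regularity, infinite products of matrices and fractals. SIAM J. Math. Anal. 23, 1031--1079, 1992.
\item[{[14]}] \textsc{V. D. Blondel, J. N. Tsitsiklis}: The boundedness of all products of a pair of matrices is undecidable. Systems Control Lett. 41, 135--140, 2000.
\item[{[15]}] \textsc{A. Condon, R. J. Lipton}: On the complexity of space bounded interactive proofs. Proc. 30th IEEE Symposium on Foundations of Computer Science, 462--467, 1989.
\item[{[16]}] \textsc{J. R. Stallings}: Topology of finite graphs. Invent. Math. 71, 551--565, 1983.
\item[{[17]}] \textsc{R. I. Soare}: Recursively Enumerable Sets and Degrees. Springer, 1987.
\item[{[18]}] \textsc{Yu. V. Matiyasevich}: Hilbert's Tenth Problem. MIT Press, 1993.
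\end{description}

\end{document}
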